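# Strategic Classification with Finitely Many Components

Claude

*Autonomous unpublished manuscript*

## Abstract

A Learner facing strategic Agents can reduce its risk by committing to a mixture of classifiers. Geary and Gouk (2025) found that two equally weighted components captured most of the benefit in their experiments, and left the case of unequal weights open. We determine how many components are needed in the worst case, for linear classifiers on $\mathbb R^d$, $d\ge3$, under their squared Euclidean cost. If the features have a bounded density on a cube, the best mixture of $k$ components falls short of the best mixture by $k^{-(d+1)/(4d)}$, up to a logarithmic factor. The same exponent governs learning: the minimax excess risk from $n$ samples is $n^{-(d+1)/(4d)}$ up to logarithms, whereas a single linear classifier is learned at rate $n^{-1/2}$. We also find the exponent for components when the labels vary smoothly. Without a density bound, the optimal risk can be zero while every $k$-component mixture is almost at chance.

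## 1 Introduction

People who are scored by a published classifier may change their features to obtain a favourable decision. Strategic Classification (Hardt et al., 2016) models this as a game in which a *Learner* announces a classifier and *Agents* pay a cost to game it. Geary and Gouk (2025) let the Learner announce a distribution over a hypothesis class, and characterise when a uniform mixture of two classifiers beats every single classifier. Their experiments with decision trees show little gain from further components. They leave open whether this persists for non-uniform mixtures, and how randomised classifiers should be trained efficiently.

There are reasons to expect mixtures to be cheap. The acceptance probabilities of any mixture of linear classifiers can be matched to within $\varepsilon$ by $O(\varepsilon^{-2d/(d+1)})$ components. Without gaming, risk is linear in the mixture, so mixtures need no more data than single classifiers. We show that neither conclusion carries over to the strategic risk.

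Our results are the following.

- Coming within $\varepsilon$ of the optimal strategic risk takes $\varepsilon^{-4d/(d+1)}$ components, up to logarithms. This is the square of the number above. The lower bound allows arbitrary weights, and equal weights attain the upper bound (Theorem 1).
- It also takes $\varepsilon^{-4d/(d+1)}$ samples, up to logarithms, even if the Learner may deploy rules that are not mixtures of linear classifiers (Theorem 2).
- Hölder smoothness of order $s\le1$ divides the exponent for components by exactly $1+s$ (Theorem 3).
- Without a density bound, no finite number of components or samples guarantees any fixed advantage over chance (Proposition 1).

## 2 Related Work

**Strategic Classification.** Sundaram et al. (2023) bound the sample complexity of deterministic strategic classifiers. Filmus et al. (2026) show that gaming can destroy learnability, and that it does not for a broad family of definable classes and costs. Mixtures of $k$ linear classifiers are definable for each fixed $k$. We study how $k$ and the sample size must grow to compete with all mixtures.

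**Randomised Classifiers.** Braverman and Garg (2020) establish the value of randomisation for one-dimensional features. Hutton et al. (2026) study randomised online learners on manipulation graphs. The closest work is Geary and Gouk (2025), whose model we use. We know of no earlier matching bounds on components or samples for mixtures of linear classifiers in this model.

**Sparse Approximation.** Sparsifying a mixed strategy by sampling goes back to Althöfer (1994) and Lipton and Young (1994). We use the sharper discrepancy bound of Matoušek (1995). The non-strategic theory of mixtures of halfspaces is that of shallow Heaviside networks (Siegel and Xu, 2021), from which we borrow a representation due to Mao et al. (2024).

Chazal et al. (2007) proved that gradients of convex functions are square-root stable; see also Delalande and Mérigot (2021). Lemma 1 is a version of this principle with a pointwise envelope. Random signs and parameter counting (Warren, 1968) are standard in lower bounds. Our main new ingredient is Lemma 3, which shows that linear classifiers can suffer the square-root loss in as many independent places as the upper bound permits.

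## 3 Strategic Classification with Finite Mixtures

Let $\mathcal F$ be the linear classifiers on $\mathbb R^d$: $f(z)=1$ if $v\cdot z\ge t$, and $f(z)=-1$ otherwise. We allow $v=0$, and identify a classifier with the set it accepts. A mixture $Q\in\mathcal P(\mathcal F)$ accepts $z$ with probability $h_Q(z)=Q(f(z)=1)$. More generally, an *acceptance rule* is any upper semicontinuous $h:\mathbb R^d\to[0,1]$. Each $h_Q$ is one, and we write $Q$ for $h_Q$ where convenient.

Moving from $x$ to $z$ costs $2\|x-z\|^2$. This is the cost in the experiments of Geary and Gouk, with unit scale. The expected decision at $z$ is $2h(z)-1$, so the Agent solves

$$u_h(x)=\max_z\ \big\{h(z)-\|x-z\|^2\big\}.$$

Let $\Delta_h(x)$ be a cheapest maximiser, and let $a_h(x)=h(\Delta_h(x))$ be the Agent's chance of acceptance. For a distribution $\mathcal D$ on $\mathbb R^d\times\{-1,1\}$, the strategic risk is

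$$R(h)=P(y=1)-\mathbb E[y\,a_h(x)].\tag{1}$$

Let $\mathcal Q_k$ be the mixtures with at most $k$ components and arbitrary weights, let $\mathcal Q_\infty=\mathcal P(\mathcal F)$, and put $R_k=\inf_{Q\in\mathcal Q_k}R(Q)$. Training data are $n$ independent, unmanipulated draws from $\mathcal D$. Strategic Empirical Risk Minimisation (SERM) minimises the empirical version of (1) over $\mathcal Q_\infty$, to within $1/n$.

We will use some elementary facts. Every Agent has $\|\Delta_h(x)-x\|\le1$. The function $\varphi_h(x)=u_h(x)+\|x\|^2$ is a supremum of affine functions, so it is convex, and $2\Delta_h(x)$ is a subgradient at $x$. Hence $u_h$ is 2-Lipschitz and

$$a_h(x)=u_h(x)+\|\Delta_h(x)-x\|^2=u_h(x)+\tfrac14\|\nabla u_h(x)\|^2,\tag{2}$$

where the second equality holds almost everywhere. Also, $\|u_h-u_{h'}\|_\infty\le\|h-h'\|_\infty$.

Put $K=[0,1]^d$ and $K^+=[-1,2]^d$. Fix $B\ge1$, and let $\mathfrak D$ be the distributions whose features lie in $K$ and have density at most $B$. Throughout,

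$$\alpha=\frac{d+1}{4d},$$

so $\frac14<\alpha\le\frac13$ when $d\ge3$. Positive constants $c,C$ depend only on $d$ and $B$, and may change between occurrences.

## 4 When Few Components Fail

**Theorem 1.** *For $d\ge3$ and $k\ge2$,*

$$\frac{c\,k^{-\alpha}}{\log k}\ \le\ \sup_{\mathcal D\in\mathfrak D}\,(R_k-R_\infty)\ \le\ C\,k^{-\alpha}.$$

*The upper bound holds for uniform mixtures, with repetition allowed. The lower bound holds with features uniform on $K$.*

Against a single linear classifier, the accepted Agents form a halfspace, so $R_1$ can be approached at rate $n^{-1/2}$. Approaching $R_\infty$ is polynomially harder.

**Theorem 2.** *For $d\ge3$ and $n\ge2$,*

$$\frac{c\,n^{-\alpha}}{\log n}\ \le\ \inf_{\hat h}\sup_{\mathcal D\in\mathfrak D}\mathbb E\big[R(\hat h)-R_\infty\big]\ \le\ C\Big(\frac{\log n}{n}\Big)^{\alpha}.$$

*The infimum is over all, possibly randomised, algorithms that map $n$ samples to an acceptance rule. SERM attains the upper bound.*

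Smoothness reduces the number of components, but it remains polynomial in $1/\varepsilon$. Let $b(x)$ be $\mathbb E[y\mid x]$ times the feature density, extended by zero outside $K$. For $0<s\le1$, let $\mathfrak D^s\subset\mathfrak D$ be the distributions for which a version of $b$ satisfies $|b(x)-b(x')|\le\|x-x'\|^s$ on $\mathbb R^d$.

**Theorem 3.** *For $d\ge3$, $k\ge2$ and $0<s\le1$,*

$$c\Big(\frac{k^{-\alpha}}{\log k}\Big)^{1+s}\ \le\ \sup_{\mathcal D\in\mathfrak D^s}(R_k-R_\infty)\ \le\ C\,k^{-(1+s)\alpha}.$$

Some assumption on the distribution is necessary.

**Proposition 1.** *Let $d\ge2$ and $\eta>0$. For every $k$, some finitely supported distribution with features in $K$ has $R_\infty=0$ and $R_k\ge\frac12-\eta$. For every $n$ and every algorithm, some such distribution has $R_\infty=0$ and $\mathbb E R(\hat h)\ge\frac12-\eta$.*

This is proved in Appendix D.

### 4.1 Why Gaming Amplifies Small Differences

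Raising the acceptance probability by $\delta$ can persuade an Agent to move a distance $\sqrt\delta$. By (2), this can change their chance of acceptance by order $\sqrt\delta$. The first lemma shows that, on average, nothing worse happens.

**Lemma 1.** *Let $h$ be an acceptance rule.*

*(i) For each $\delta\in(0,1]$ there is a function $E$ with $\int_KE^2\le C\delta$ such that $|a_h-a_{h'}|\le E$ on $K$ for every acceptance rule $h'$ with $|u_h-u_{h'}|\le\delta$ on $K^+$.*

*(ii) For $0<t\le1$, $\int_K|a_h(x+te_1)-a_h(x)|\,dx\le Ct$.*

A *bracket of width $t$* is the set of functions lying pointwise between two functions at $L^2(K)$ distance at most $t$. Let $H_k(t)$ be the logarithm of the number of such brackets needed to cover $\{a_Q:Q\in\mathcal Q_k\}$.

**Lemma 2.** *Let $d\ge2$.*

*(i) For every $Q$ and $k$, some uniform mixture $Q'$ of $k$ classifiers has $\|h_Q-h_{Q'}\|_\infty\le Ck^{-2\alpha}$.*

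*(ii) For $1\le k\le\infty$ and $0<t\le1$, $H_k(t)\le C\min\{k,t^{-1/\alpha}\}\log(2/t)$.*

For the lower bounds, we divide a cube into $m$ cells. A mixture of halfspaces can store an arbitrary sign in each cell, with amplitude $\delta\asymp m^{-2\alpha}$. Three mechanisms turn each sign into an effect of size $r\asymp\sqrt\delta$.

- **Compression.** Agents are drawn into a thin slab. Movement across the slab is so cheap that a signal of size $\delta$ decides which of two layers they choose.
- **Pinning.** Two opposite closed halfspaces reward their common boundary. Such pairs hold Agents to points spaced $r$ apart on each layer, at a total weight of only $O(\delta/r)$.
- **Staggering.** Slanted pinning hyperplanes offset these points by $r/2$ between adjacent layers. Changing layer therefore shifts an Agent along a direction in which acceptance has constant slope.

The outcome is the following lemma.

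**Lemma 3.** *Let $d\ge3$. There are constants $0<c_1\le C_1$ such that, for every integer $N\ge20$ and $m=N^d$, there exist:*

- *a number $r\in[cm^{-\alpha},m^{-\alpha}]$;*
- *$(C/r)$-Lipschitz functions $\chi_1,\dots,\chi_m:\mathbb R^d\to[-1,1]$ with integral zero, supported on disjoint boxes $\Gamma_i\subset K$ of volume at most $1/m$;*
- *mixtures $Q_\sigma$, indexed by $\sigma\in\{-1,1\}^m$,*

*for which the correlations $\theta_i(h)=\int\chi_ia_h$ satisfy*

$$\mathbb E_\sigma\sum_i\sigma_i\theta_i(Q_\sigma)\ge c_1r\quad\text{for uniform }\sigma,\tag{3}$$

$$\sum_i|\theta_i(h)|\le C_1r\quad\text{for every acceptance rule }h.\tag{4}$$

The three lemmas are proved in Appendices A, B and C.

### 4.2 From Amplification to Risk

For $0<\gamma\le1$, let $\mathcal D_{\sigma,\gamma}$ have features uniform on $K$ and $\mathbb E[y\mid x]=\gamma\sum_i\sigma_i\chi_i(x)$. By (1), its risk is

$$R(h)=\tfrac12-\gamma\sum_i\sigma_i\theta_i(h).\tag{5}$$

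*Proof of Theorem 1.* Given $Q$, take $Q'$ from Lemma 2(i). Lemma 1(i) and Cauchy–Schwarz give

$$|R(Q)-R(Q')|\le B\int_K|a_Q-a_{Q'}|\le Ck^{-\alpha}.$$

This proves the upper bound.

For the lower bound, Cauchy–Schwarz on each $\Gamma_i$ gives

$$\sum_i\big(\theta_i(h)-\theta_i(h')\big)^2\le\frac1m\|a_h-a_{h'}\|_{L^2(K)}^2.$$

Apply Dudley's entropy bound and Lemma 2(ii), splitting the integral at $t=k^{-\alpha}$:

$$\mathbb E_\sigma\sup_{Q\in\mathcal Q_k}\sum_i\sigma_i\theta_i(Q)\le\frac C{\sqrt m}\int_0^1\sqrt{H_k(t)}\,dt\le Cm^{-\alpha}\Big(\frac km\Big)^{1/2-\alpha}\sqrt{\log k}.$$

Take the smallest admissible $m\ge Ak(\log k)^3$, where $A$ is a large constant. Since $\frac12-\alpha\ge\frac16$, the right side is at most $CA^{-1/6}m^{-\alpha}\le c_1r/2$. By (3) and (5), some $\mathcal D_{\sigma,\gamma}$ has

$$R_k-R_\infty\ge\gamma c_1r/2,\qquad\text{where } r\ge c\big(k(\log k)^3\big)^{-\alpha}\ge\frac{c\,k^{-\alpha}}{\log k}.\tag{6}$$

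Now set $\gamma=1$. ∎

*Proof of Theorem 2.* We use the bracketing maximal inequality (van de Geer, 2000, Theorem 5.11, with the tail integrated). For a class of functions bounded by 1, with $L^2(P)$ bracketing entropy $H$, and any $\eta\in(0,1]$,

$$\mathbb E\sup_g|P_ng-Pg|\le C\Big(\eta+n^{-1/2}+n^{-1/2}\int_\eta^1\sqrt{H(t)}\,dt\Big).$$

A bracket of width $t$ for $a_Q$ gives one of $L^2(\mathcal D)$ width at most $\sqrt B\,t$ for the loss $\mathbf 1[y=1]-ya_Q(x)$. Take $\eta=(\log n/n)^\alpha$. By Lemma 2(ii), the right side is at most

$$C\big(\eta+n^{-1/2}\eta^{1-1/(2\alpha)}\sqrt{\log n}\big)\le C\eta.$$

The excess risk of SERM is at most twice the uniform deviation plus $1/n$, which proves the upper bound.

For the lower bound, take the smallest admissible $m\ge n$, draw $\sigma$ uniformly, and sample from $\mathcal D_{\sigma,\gamma}$ with $\gamma\le\frac12$. Let $n_i$ be the number of samples in $\Gamma_i$. The likelihood factorises over the boxes, so

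$$\big|\mathbb E[\sigma_i\mid\text{data}]\big|=\Big|\tanh\sum_{j:\,x_j\in\Gamma_i}\operatorname{artanh}\big(\gamma y_j\chi_i(x_j)\big)\Big|\le2\gamma n_i.$$

Each $n_i$ is binomial with mean at most 1. Hence $\mathbb Ee^{n_i}\le e^{e-1}$, and $\mathbb E\max_in_i\le2+\log m$. Given the data, $\hat h$ is independent of $\sigma$, so (4) yields

$$\mathbb E\sum_i\sigma_i\theta_i(\hat h)\le2\gamma(2+\log m)\,C_1r.$$

Choose $\gamma=c_1/(4C_1(2+\log m))$, so that the right side is $c_1r/2$. By (3) and (5),

$$\mathbb E\big[R(\hat h)-R(Q_\sigma)\big]\ge\gamma c_1r/2\ge\frac{c\,n^{-\alpha}}{\log n}.$$

Some $\sigma$ attains at least this average, and $R_\infty\le R(Q_\sigma)$. ∎

*Proof of Theorem 3.* For $\mathcal D_{\sigma,\gamma}$ we have

$$|b(x)-b(x')|\le\gamma\min\{2,\,C\|x-x'\|/r\}\le C\gamma r^{-s}\|x-x'\|^s.$$

Taking $\gamma=cr^s$ in (6) gives the lower bound.

For the upper bound, take $Q,Q'$ as in Lemma 2(i), and put $\delta=Ck^{-2\alpha}$ and $\lambda=\sqrt\delta$. We may assume $\delta\le1$. Mollifying $b$ at scale $\lambda$ gives a smooth $\tilde b$ supported in $K^+$, with $|\tilde b|\le B$, $|b-\tilde b|\le\lambda^s$ and $\|\nabla\tilde b\|\le C\lambda^{s-1}$. Lemma 1(i), applied on the unit cubes that tile $K^+$, gives

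$$\Big|\int(b-\tilde b)(a_Q-a_{Q'})\Big|\le C\lambda^{1+s}.$$

Put $u_\pm=u_Q\pm u_{Q'}$, so $|u_-|\le\delta$. The function $u_++2\|x\|^2$ is convex with gradient at most $C$ near $K^+$. The distributional Laplacian $\nu$ of $u_+$ therefore has total variation at most $C$ on $K^+$. By (2) and integration by parts,

$$\int\tilde b\,(a_Q-a_{Q'})=\int\tilde b\,u_--\frac14\int u_-\nabla\tilde b\cdot\nabla u_+-\frac14\int u_-\tilde b\,d\nu.$$

This has absolute value at most $C\delta\lambda^{s-1}=C\lambda^{1+s}$. Hence $|R(Q)-R(Q')|\le Ck^{-(1+s)\alpha}$. ∎

## 5 Discussion

**When should we expect few components to be enough?** Our results do not contradict the measurements of Geary and Gouk. They show that the sufficiency of two components cannot hold in general, with any weights. They also show that unequal weights do not improve the worst-case exponent, while smoothness of the labels does. Lemma 1 does not depend on the hypothesis class. Any class whose mixtures can be uniformly approximated at the sampling rate $k^{-1/2}$ has a gap of $O(k^{-1/4})$, and letting $d$ grow in Theorem 1 shows that no larger exponent holds for all such classes.

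**Limitations.** The bounds are worst-case, so the hard distribution depends on $k$ or $n$. They match only up to logarithms, and the constants depend on $d$. We do not determine the exponent for $d=2$ or for decision trees, and we do not address the computational cost of training.

## 6 Conclusions

For linear classifiers in dimension $d\ge3$, with squared Euclidean cost and bounded densities, obtaining the benefit of randomisation to within $\varepsilon$ takes $\varepsilon^{-4d/(d+1)}$ components and samples, up to logarithms. Both requirements arise because best responses magnify a change of $\delta$ in the announced rule into a change of $\sqrt\delta$ in outcomes.

## A Proof of Lemma 1

**(i)** Fix a coordinate $j$ and a line through $K$ parallel to $e_j$. Write $\varphi(p)$ for the restriction of $\varphi_h$ to this line, as a function of $p=x_j$. Let $\mu$ be the measure $\varphi''$ plus Lebesgue measure. The one-sided derivatives of $\varphi$ at $p$ lie in $[2p-2,2p+2]$, so $\mu([-1,2])\le C$. Define

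$$D(p,t)=\varphi(p+t)+\varphi(p-t)-2\varphi(p)+t^2=\int(t-|p-p'|)_+\,d\mu(p').$$

This is continuous and strictly increasing in $t$, with $D(p,0)=0$ and $D(p,1)\ge1$. So a unique $t(p)\in(0,1]$ has $D(p,t(p))=\delta$. The integral formula gives $D(p',t+|p-p'|)\ge D(p,t)$, so $t(\cdot)$ is 1-Lipschitz.

Let $x\in K$ lie on the line, and put $t_j(x)=t=t(p)$. By the subgradient inequality and $|\varphi_h-\varphi_{h'}|\le\delta$ on $K^+$, the $j$th coordinates of both $2\Delta_h(x)$ and $2\Delta_{h'}(x)$ lie in

$$\Big[\frac{\varphi(p)-\varphi(p-t)-2\delta}{t},\ \frac{\varphi(p+t)-\varphi(p)+2\delta}{t}\Big].$$

This interval has length at most $5\delta/t$. By (2),

$$|a_h(x)-a_{h'}(x)|\le\delta+2\|\Delta_h(x)-\Delta_{h'}(x)\|\le\delta+\sum_{j=1}^d\frac{5\delta}{t_j(x)}=:E(x).$$

The function $E$ does not depend on $h'$. To bound its norm, write on each line

$$\int_0^1\frac{\delta^2}{t(p)^2}\,dp=\delta\int_{[-1,2]}\int_0^1\frac{(t(p)-|p-p'|)_+}{t(p)^2}\,dp\,d\mu(p').$$

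Where the numerator is positive, the Lipschitz property shows that it is at most $t(p')$, and that $t(p)\ge\max\{|p-p'|,t(p')/2\}$. The inner integral is therefore at most

$$t(p')\int_{\mathbb R}\max\{|q|,t(p')/2\}^{-2}\,dq=8.$$

Fubini's theorem now gives $\int_KE^2\le C\delta$.

**(ii)** By (2), for almost every $x$,

$$|a_h(x+te_1)-a_h(x)|\le4t+\|\nabla\varphi_h(x+te_1)-\nabla\varphi_h(x)\|.$$

Let $\tilde\varphi$ be a mollification of $\varphi_h$ at scale at most 1. Its Hessian is positive semidefinite, so its operator norm is at most its trace. Hence

$$\int_K\|\nabla\tilde\varphi(x+te_1)-\nabla\tilde\varphi(x)\|\,dx\le t\int_{K^+}\operatorname{tr}\nabla^2\tilde\varphi\le Ct,$$

by the divergence theorem and $\|\nabla\tilde\varphi\|\le C$ on $K^+$. Let the scale tend to zero. ∎

## B Proof of Lemma 2

**(i)** Consider the set system whose elements are classifiers and whose sets are $\{f:f(z)=1\}$, for $z\in\mathbb R^d$. An arrangement of $p$ hyperplanes has $O(p^d)$ faces, so the system has $O(p^d)$ traces on any $p$ elements. By the Vapnik–Chervonenkis theorem, for large $J$ some uniform mixture of $2^Jk$ classifiers is within $k^{-2\alpha}$ of $h_Q$ everywhere.

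Matoušek (1995) proved that a system on $M$ elements with $O(p^d)$ traces on any $p$ of them, where $d>1$, has a two-colouring in which every set has imbalance $O(M^{1/2-1/(2d)})$. Add the whole ground set to the system and take such a colouring. Recolour $O(M^{1/2-1/(2d)})$ elements to make the colour classes equal, and keep one class. This halves the mixture and changes its acceptance rule by $O(M^{-2\alpha})$. Over $J$ halvings, the errors sum to $O(k^{-2\alpha})$.

**(ii)** Let $k$ be finite and $0<\delta\le1/11$. Round the weights of a $k$-component mixture down to multiples of $\delta/k$. This gives an acceptance rule whose utility $u$ differs by at most $\delta$. There are at most $(1+k/\delta)^k$ rounded weight vectors.

Take a $\delta$-net $G$ of $K^+$ of size at most $(C/\delta)^d$. For $x\in G$, $\lambda\in\delta\mathbb Z\cap[0,2]$ and $I\subseteq\{1,\dots,k\}$, consider the statement

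> some point within distance $\lambda$ of $x$ is accepted by every component in $I$.

Call the list of truth values the *type* of the mixture. By Helly's theorem, it is determined by the statements with $|I|\le d+1$. By quantifier elimination, each of these depends on the signs of at most $C$ polynomials of degree at most $C$ in the $k(d+1)$ parameters of the components. Warren's bound, in its standard form allowing zeros, says that $M$ polynomials of bounded degree in $p$ variables have at most $(CM)^p$ sign patterns. So there are at most $\exp(Ck\log(2k/\delta))$ types.

Suppose rounded rules $h,h'$ have the same weights and type. For $x\in G$, let $I$ be the components accepting $\Delta_h(x)$, and round $\|\Delta_h(x)-x\|$ up to $\lambda\in\delta\mathbb Z$. The corresponding statement holds for $h$, and hence for $h'$, which gives $u_{h'}(x)\ge u_h(x)-3\delta$. By symmetry and the Lipschitz bound, $|u_h-u_{h'}|\le7\delta$ on $K^+$.

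Thus $\mathcal Q_k$ splits into $\exp(Ck\log(2k/\delta))$ groups, within which utilities differ by at most $9\delta$ on $K^+$. By part (i) with $k=\lceil C\delta^{-1/(2\alpha)}\rceil$, the class $\mathcal Q_\infty$ splits into $\exp(C\delta^{-1/(2\alpha)}\log(2/\delta))$ groups, within which they differ by at most $11\delta$.

Lemma 1(i) places each group in one bracket of width $C\sqrt\delta$. Taking $\delta=ct^2$ gives

$$H_k(t)\le Ck\log(2k/t),\qquad H_k(t)\le H_\infty(t)\le Ct^{-1/\alpha}\log(2/t).$$

Use the first bound when $k\le t^{-1/\alpha}$, and the second otherwise. ∎

## C Proof of Lemma 3

We first represent a smooth signal by halfspaces. We then build the mixture, solve for the best responses, and compute the correlations.

### C.1 Representing a Signal

The following is a form of Theorem 1 of Mao et al. (2024). We include their argument because we need nonnegative weights and equality at every point.

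**Lemma 4.** *For real $g\in C_c^\infty(\mathbb R^d)$ there is a nonnegative measure $\mu$ on closed halfspaces such that $\mu\{H:w\in H\}-g(w)$ is constant on $[0,1]^d$. Its mass is at most $C\big(\int\|\omega\|^{d+1}|\hat g(\omega)|^2d\omega\big)^{1/2}$.*

*Proof.* Fourier inversion in polar coordinates gives $g(w)=\int_{S^{d-1}}G_v(v\cdot w)\,dv$, where

$$G_v(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}|\lambda|^{d-1}\hat g(\lambda v)e^{i\lambda t}\,d\lambda$$

is real and smooth. For $w\in[0,1]^d$,

$$G_v(v\cdot w)=G_v(-\sqrt d)+\int_{-\sqrt d}^{\sqrt d}G_v'(t)\,\mathbf 1[v\cdot w\ge t]\,dt.$$

Where $G_v'(t)<0$, replace the indicator by $1-\mathbf 1[v\cdot w\le t]$, which is equal to it for all but one $t$. This gives the representation, with mass $\int_{S^{d-1}}\int_{-\sqrt d}^{\sqrt d}|G_v'|$. By Plancherel's theorem,

$$\int_{S^{d-1}}\int_{\mathbb R}|G_v'|^2=C\int\|\omega\|^{d+1}|\hat g|^2.$$

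Cauchy–Schwarz completes the proof. ∎

Put $\kappa=1/(40d)$ and $\rho=1/N$. Let $o_1,\dots,o_m$ be the centres of the grid cells of side $\rho$ in $[0,1]^d$. Fix $\psi\in C_c^\infty((-\frac12,\frac12)^d)$ with $|\psi|\le1$ and

$$\psi(v)=\pm1\quad\text{whenever }v_d=\pm\tfrac14\text{ and }|v_j|\le\tfrac14\text{ for all }j<d.$$

For an amplitude $\delta$ to be chosen, define

$$g_\sigma(w)=\delta\sum_i\sigma_i\,\psi\big((w-o_i)/\rho\big).$$

The summands have disjoint supports. So $|g_\sigma|\le\delta$, and its derivatives of order $d+1$ are at most $C\delta\rho^{-(d+1)}$. By Cauchy–Schwarz and Plancherel,

$$\int\|\omega\|^{d+1}|\hat g_\sigma|^2\le C\|g_\sigma\|_2\|\nabla^{d+1}g_\sigma\|_2\le C\delta^2\rho^{-(d+1)}.$$

Lemma 4 therefore represents $g_\sigma$ with mass at most $C_0\delta\rho^{-(d+1)/2}$, for a constant $C_0$.

Let $r$ be the largest number of the form $\rho/(8q)$, with $q$ a positive integer, such that

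$$\delta:=2r^2\le\min\{\kappa^2,\kappa/C_0\}\,\rho^{(d+1)/2}.$$

Since $d\ge3$, the right side is at most $\kappa^2\rho^2$. Hence $r\le\kappa\rho$, and $r$ is within a factor of two of the value giving equality. As $\rho^{(d+1)/4}=m^{-\alpha}$, we have $cm^{-\alpha}\le r\le m^{-\alpha}$. Finally, put

$$\tau=\frac{\delta}{\kappa\rho^2}\le\kappa.$$

### C.2 The Mixture

We describe destinations $z$ by coordinates $w$, and Agents $x$ by coordinates $\xi$:

$$z=(w_1+\kappa/2,\ w_2,\dots,w_{d-1},\ \tau w_d),\qquad x=(\xi_1,\dots,\xi_{d-1},\ \kappa\xi_d).$$

Halfspaces in $w$ are halfspaces in $z$. The *slab* is the set $w\in[0,1]^d$. The mixture $Q_\sigma$ has five groups of components.

1. The $2d$ halfspaces $w_j\ge0$ and $w_j\le1$, each with weight $1/(4d)$.
2. The halfspaces $w_1\ge t$, for $t\in[0,1]$, with density $\kappa$. On the slab they contribute $\kappa w_1$.
3. The halfspaces $w_d\le t$, for $t\in[0,1]$, with density $2(\kappa\tau-\tau^2)t$. On the slab they contribute $(\kappa\tau-\tau^2)(1-w_d^2)$.
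4. The measure representing $g_\sigma$. On the slab it contributes $g_\sigma(w)$ plus a constant.
5. Both closed sides, each with weight $\delta$, of every hyperplane that meets the slab and belongs to one of the two families

$$\frac{w_d}\rho-\frac14\in\tfrac12\mathbb Z\quad\text{(layers)},\qquad\frac{w_1}r-\frac{w_d}\rho+\frac14\in\mathbb Z\quad\text{(slanted hyperplanes)}.$$

Group 5 contributes a constant plus $\delta P(w)$, where $P(w)\in\{0,1,2\}$ counts the hyperplanes through $w$. There are at most $3/\rho+1/r+1\le5/r$ hyperplanes, so its mass is at most $10\delta/r=20r\le\kappa$.

Group 1 has mass $\frac12$, and each other group has mass at most $\kappa$. The remaining weight goes to the classifier that rejects everything.

### C.3 The Best Responses

Let $\Gamma_i=\{x:\|\xi-o_i\|_\infty\le\rho/8\}$. These boxes are disjoint, lie in $K$, and have volume $\kappa(\rho/4)^d\le1/m$. Fix $x\in\Gamma_i$.

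The destination $w=\xi$ has utility at least $\frac12-\kappa^2/4-\kappa^2>\frac12-\kappa$. Any destination outside the slab is rejected by a member of group 1, so it has utility at most $\frac12-\frac1{4d}+4\kappa=\frac12-6\kappa$. The Agent therefore enters the slab.

Complete the squares in $w_1$ and $w_d$, using $\kappa\tau=\delta/\rho^2$. Up to a term independent of $w$, the utility on the slab is

$$V(w)=g_\sigma(w)+\delta P(w)-\sum_{j<d}(w_j-\xi_j)^2-\delta\Big(\frac{w_d-\xi_d}\rho\Big)^2.$$

Two layers cross cell $i$, at $w_d=o_{i,d}\pm\rho/4$. The slanted hyperplanes meet the lower one where $w_1\in r\mathbb Z$, and the upper one where $w_1\in r(\mathbb Z+\frac12)$. Let $T_{-1}$ and $T_{+1}$ denote rounding to these two lattices respectively, and put

$$w^*=\big(T_{\sigma_i}(\xi_1),\ \xi_2,\dots,\xi_{d-1},\ o_{i,d}+\sigma_i\rho/4\big).$$

Since $|w_1^*-o_{i,1}|\le\rho/8+r/2\le\rho/4$, we have $g_\sigma(w^*)=\delta$. Also $P(w^*)=2$, so

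$$V(w^*)\ge3\delta-\frac{r^2}4-\frac9{64}\delta=3\delta-\frac{17}{64}\delta.$$

We exclude the alternatives in turn.

- If $P(w)\le1$, then $V(w)\le2\delta$.
- If $w$ lies on a layer that misses cell $i$, then $|w_d-\xi_d|\ge5\rho/8$, so $V(w)\le3\delta-\frac{25}{64}\delta$.
- If $|w_j-o_{i,j}|>\rho/4$ for some $j<d$, then $V(w)\le3\delta-\rho^2/64\le2\delta$.
- If none of these holds and $w_d=o_{i,d}-\sigma_i\rho/4$, then $g_\sigma(w)=-\delta$, so $V(w)\le\delta$.

Every remaining point has $w_d=w_d^*$, $g_\sigma(w)=\delta$ and $w_1$ in the lattice of $T_{\sigma_i}$. Among these points $w^*$ is the unique maximiser, apart from ties in rounding. Only group 2 contributes an amount at $w^*$ that varies with $x\in\Gamma_i$. Hence, for a constant $A_{i,\sigma}$,

$$a_{Q_\sigma}(x)=A_{i,\sigma}+\kappa\,T_{\sigma_i}(x_1)\quad\text{for almost every }x\in\Gamma_i.\tag{7}$$

### C.4 The Correlations

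Define

$$\chi_i(x)=\sin\Big(\frac{2\pi x_1}r\Big)\prod_{j=2}^d\Big(1-\frac{8|\xi_j-o_{i,j}|}\rho\Big)\quad\text{on }\Gamma_i,$$

and $\chi_i=0$ elsewhere. Since $\rho=8qr$, the endpoints of $\Gamma_i$ in the first coordinate lie in $r\mathbb Z$. So $\chi_i$ has integral zero, vanishes on the boundary of $\Gamma_i$, and is $(C/r)$-Lipschitz.

On each period $(pr,(p+1)r)$, $p\in\mathbb Z$, the function $T_{+1}$ is constant, while $T_{-1}$ jumps by $r$ at the midpoint. Their averages against the sine are $0$ and $-r/\pi$ respectively. By (7),

$$\sigma_i\theta_i(Q_\sigma)=\mathbf 1[\sigma_i=-1]\cdot\frac{\kappa r}\pi\cdot2^{-(d-1)}\cdot\kappa(\rho/4)^d.$$

Summing over $i$ and averaging over $\sigma$ gives (3), with $c_1=\kappa^2/(8^d\pi)$.

For (4), pair each $x$ in the first half of a period with $x+\frac r2e_1$, where $\chi_i$ takes the opposite value. For every acceptance rule $h$, Lemma 1(ii) gives

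$$\sum_i|\theta_i(h)|\le\int_K\big|a_h(x+\tfrac r2e_1)-a_h(x)\big|\,dx\le C_1r.\qquad∎$$

## D Proof of Proposition 1

Place mass $1/m$ on each point $x_i=(i/m)e_1$, $i=1,\dots,m$, with label $\sigma_i$. We first show that $R_\infty=0$ for every $\sigma$.

Fix $\zeta\in(0,\frac14)$, and put

$$\beta=\frac\zeta{25m^2},\qquad t_0=\sqrt{1-\zeta+\beta/2},\qquad L(z)=z_1-4(z_2-t_0).$$

The function $L$ is 5-Lipschitz. Give weight $1-\zeta$ to the halfspace $z_2\ge t_0$. For each $i$ with $\sigma_i=1$, give weight $\beta$ to each closed side of the hyperplane $L=i/m$. The remaining weight goes to the classifier that rejects everything. The acceptance rule is then $(1-\zeta)\mathbf 1[z_2\ge t_0]$, plus a bonus $\beta$ on these hyperplanes, plus a constant at most $\zeta$.

Since $L(x_i)\ge3$, every Agent is at distance at least $2/5$ from the hyperplanes. So no move ending in $z_2<t_0$ is profitable. Put $p_i=x_i+t_0e_2$, so that $L(p_i)=i/m$.

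- A positive Agent gains $\beta/2$ by moving to $p_i$. They therefore end in $z_2\ge t_0$, and are accepted with probability at least $1-\zeta$.
- A negative Agent pays at least $t_0^2+\|z-p_i\|^2$ to reach a point $z$ with $z_2\ge t_0$. Off the hyperplanes, the net gain is at most $-\beta/2$. On them, $\|z-p_i\|\ge1/(5m)$, so it is at most $\beta/2-1/(25m^2)<0$. The Agent stays, and is accepted with probability at most $\zeta$.

The risk is at most $\zeta$. Since $\zeta$ is arbitrary, $R_\infty=0$.

Now draw $\sigma$ uniformly. For $Q\in\mathcal Q_k$, the condition $a_Q(x)\ge t$ is a fixed first-order formula over the reals in $x$, $t$ and the parameters of $Q$. By quantifier elimination and Warren's bound, the sets $\{x:a_Q(x)\ge t\}$ have VC dimension at most some finite $V=V(k,d)$. Writing $a_Q=\int_0^1\mathbf 1[a_Q\ge t]\,dt$ and using the Rademacher bound for VC classes,

$$\mathbb E_\sigma R_k=\frac12-\mathbb E_\sigma\sup_{Q\in\mathcal Q_k}\frac1m\sum_i\sigma_ia_Q(x_i)\ge\frac12-C\sqrt{V/m}.$$

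Finally, a sample of size $n$ leaves at least $m-n$ labels unseen. Given the sample, these are uniform and independent of $\hat h$, so $\mathbb ER(\hat h)\ge\frac12(1-n/m)$. Both claims follow by taking $m$ large and choosing a suitable $\sigma$. ∎
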